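# Sharp Risk Bounds for Projected DP-SGD with Correlated Noise

Claude

*Autonomous unpublished manuscript*

## Abstract

Correlated noise helps private training because later perturbations cancel earlier ones. Projecting between steps interferes with this cancellation. The recent analysis of Kolmogorov–Arnold Networks (KANs) by Wang et al. avoids the problem by showing that the projection never acts. We ask what it costs when it does.

Consider one pass of $T$ steps over $n$ records, with linear losses and any strongly convex symmetric constraint set $\mathcal K$ of radius one. Up to logarithmic factors, we determine the best risk over all Gaussian noise correlations and all step size schedules. Its privacy term is $\omega(T\mathcal K\cap\mathcal K^\circ)/(n\epsilon)$, where $\omega$ is the Gaussian width and $\mathcal K^\circ$ is the polar body. The same noisy gradients give $\omega(\mathcal K)/(n\epsilon)$ if they are summed before projecting. The two terms agree on the Euclidean ball, but elsewhere they can differ by a factor of $T$. With a constant step size, even the ball has a cost: we find the sharp rate on $\ell_q$ balls, $1\le q\le2$, whose exponent is $q/(q+1)$. As an application, we obtain upper and lower risk bounds for KANs trained with an active projection.

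## 1 Introduction

Differentially private stochastic gradient descent (DP-SGD) perturbs every gradient. Correlated noise mechanisms keep each perturbation large enough for privacy while making their running sums small [2–5]. This is useful because an unconstrained iterate is a running sum of updates.

A projected iterate is not such a sum. Wang et al. [1] identify this as one of three obstacles to analyzing correlated noise for KANs. They restrict the width and the training horizon until the iterates never reach the boundary. This leaves a basic question:

> Does projection obstruct only the proof, or does it destroy the benefit of correlation? How much cancellation can the best possible correlation retain?

For linear losses on a curved constraint set $\mathcal K$, the answer is governed by a single convex body,
$$\mathcal K_T=\mathcal K\cap T^{-1}\mathcal K^\circ .$$

The contributions are the following.

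- **A sharp rate for every strongly convex symmetric set.** If privacy requires noise of standard deviation $\sigma$ in each step, the best achievable privacy term is $\sigma\,\omega(\mathcal K_T)$, up to logarithms. The lower bound allows any joint law of the perturbations, any step sizes, restarts and averaging.
- **A sharp rate for constant step sizes.** On the Euclidean ball in $\mathbb R^D$, the best correlation gives $(\sqrt D/(n\epsilon))^{2/3}$, unless independent noise is already better. On $\ell_q$ balls the exponent is $q/(q+1)$.
- **Correlation can hurt.** On the $\ell_1$ ball with $T\le D$, no correlation improves on independent noise by more than logarithmic factors. The mechanism used in [1] can be polynomially worse.
- **KANs with an active projection.** We remove the horizon restrictions of [1] and three of the five terms in its bound. We also show that the remaining noise term is necessary for that algorithm, up to the dependence on the margin.

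## 2 Related Work

The closest work is [1], which builds on the KAN analysis of [6] and uses the DP-$\lambda$CGD mechanism of [5]. Its correlated noise theorem applies on an event where the projection is inactive.

**Theory of correlated noise.** Koloskova et al. [4] and Choquette-Choo et al. [7] analyze unconstrained iterations. With constraints, Agarwal and Singh [8] and Kairouz et al. [2] use follow-the-regularized-leader, which projects the accumulated sum. This is the *lazy* projection of Zinkevich [9]. Talwar, Thakurta and Zhang [10] obtain private rates in terms of $\omega(\mathcal K)$. We know of no earlier lower bound for stepwise projection that covers all correlations.

**Projected stochastic methods.** Duchi and Ruan [11] discuss the failure of projected SGD to identify active constraints, which dual averaging can overcome. Their results are asymptotic and concern independent samples.

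**Borrowed techniques.** Shifted iterates appear in [1, 4]. Projection onto a moving set is Moreau's catching-up scheme [12]. Shrinking a comparator to leave room for perturbations follows [13]. Restarts with decreasing steps follow [14, 15]. That projection onto a curved set is a strict contraction is also known [16].

## 3 Problem Setting

**Notation and learning problem.** We write $\|\cdot\|$ for the Euclidean norm and $Z$ for a standard Gaussian vector in $\mathbb R^D$. A symmetric convex body $\mathcal C$ has support function $h_{\mathcal C}(x)=\max_{u\in\mathcal C}\langle u,x\rangle$, polar $\mathcal C^\circ=\{h_{\mathcal C}\le1\}$ and Gaussian width $\omega(\mathcal C)=\mathbb E\,h_{\mathcal C}(Z)$. The symbol $\lesssim$ hides absolute constants, and a tilde also hides logarithms.

There are $n=BT$ i.i.d. records, split into $T\ge2$ batches of size $B$. Each record defines a convex, $1$-Lipschitz, $\beta$-smooth loss, so clipping at threshold one is inactive. Let $\mathcal L$ be the population risk and $W^*$ a minimizer on $\mathcal K$. The excess risk of $W$ is $\mathcal L(W)-\mathcal L(W^*)$. Linear losses have no curvature of their own, so they isolate the effect of the projection.

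### 3.1 Constraint Sets

Throughout Sections 3 and 4, $\mathcal K=-\mathcal K$ is a convex body inside the Euclidean unit ball, and it contains a unit vector $e$. In particular $\mathcal K\subseteq\mathcal K^\circ$, and every excess risk is at most $2$. We use the norms
$$\|x\|_{\mathcal K}=h_{\mathcal K^\circ}(x),\qquad \|x\|_*=h_{\mathcal K}(x),\qquad \|x\|_T=h_{\mathcal K_T}(x).$$

**Assumption 3.1 (Strong convexity).** There is $\alpha>0$ such that
$$\Big\|\frac{x+y}2\Big\|_{\mathcal K}\le1-\alpha\|x-y\|^2\qquad\text{for all }x,y\in\mathcal K. \tag{1}$$

Taking $x=-y=e$ shows that $\alpha\le1/4$. Ellipsoids satisfy (1) with $\alpha=1/8$, by the parallelogram law. For $1<q\le2$, the $\ell_q$ and Schatten-$q$ balls satisfy it with $\alpha=(q-1)/8$. This follows from the inequality of [17],
$$\|\tfrac{x+y}2\|_q^2+(q-1)\|\tfrac{x-y}2\|_q^2\le\tfrac12\big(\|x\|_q^2+\|y\|_q^2\big).$$

### 3.2 Algorithm: Projected DP-SGD with Correlated Noise

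Starting from $W_0=0$, the algorithm computes
$$W_t=\Pi_{\mathcal K}\big(Y_t-\eta_t(v_t+\xi_t)\big),\qquad t=1,\dots,T. \tag{2}$$
Here $Y_t$ is a convex combination of $W_0,\dots,W_{t-1}$, and $v_t$ is the mean gradient of batch $t$ at $Y_t$. The output is a convex combination of the iterates. A *schedule* fixes all these weights and all $\eta_t\ge0$ in advance.

The *constant step algorithm* has $Y_t=W_{t-1}$ and $\eta_t=\eta$, as in [1]. We evaluate it by the mean excess risk of $W_1,\dots,W_T$.

The noise is independent of the data. Each $\xi_t$ has law $\mathcal N(0,\sigma_t^2I)$, and their joint law is arbitrary.

**Privacy calibration.** We require the stream $(v_t+\xi_t)_t$ to be $(\epsilon,\delta)$-DP when one record is zeroed out. Let $z$ be the smallest standard deviation that makes the Gaussian mechanism with sensitivity one $(\epsilon,\delta)$-DP. For $2\delta\le\epsilon\le1$, we have $z=\widetilde\Theta(1/\epsilon)$. Put
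$$\sigma=z/B,\qquad \bar\sigma=\sigma(1+\log T).$$
For linear losses, the $t$-th release alone is a Gaussian mechanism with sensitivity $1/B$. Thus **privacy forces $\sigma_t\ge\sigma$ for every $t$.**

**Special cases.** Independent noise with $\sigma_t=\sigma$ is private. So is the *square-root noise* of [18], defined by $\xi=\sigma\sqrt{1+\log T}\,C^{-1}(Z_1,\dots,Z_T)$ with independent standard Gaussian $Z_t$. Here $C$ is the lower triangular Toeplitz square root of the prefix-sum matrix. Its rows and columns have squared norm at most $1+\log T$. Hence each sum $S_t=\xi_1+\dots+\xi_t$ has coordinate standard deviation at most $\bar\sigma$. Gaussian matrix mechanisms keep their privacy parameters when the gradients are chosen adaptively [3, Theorem 2.1].

## 4 Risk Bounds for Projected DP-SGD with Correlated Noise

### 4.1 Technical Challenges

An upper bound must handle the part of $\xi_t$ that the projection removes. Later perturbations still try to cancel that part, and so they create new error.

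A lower bound faces two other difficulties. The perturbations need not be conditionally centered, so martingale arguments are unavailable. Information-theoretic arguments cannot give the sharp rate either. For linear losses and square-root noise, the minimizer of $\langle\sum_t(v_t+\xi_t),\cdot\rangle$ over $\mathcal K$ has expected excess risk at most
$$2\,\mathbb E\Big\|\frac1T\sum_t(v_t+\xi_t)-\nabla\mathcal L\Big\|_*\le\frac2{\sqrt n}+\frac{2\bar\sigma\,\omega(\mathcal K)}T. \tag{3}$$
We call this the *lazy rate*. Any larger lower bound must come from the dynamics (2).

### 4.2 Main Theorems

**Theorem 4.1 (All correlations and schedules).** Suppose Assumption 3.1 holds.

(a) Fix any noise with $\sigma_t\ge\sigma$ and any schedule. There is a linear loss, shared by all records, for which the expected excess risk is
$$\gtrsim\min\{1,\ \alpha\,\sigma\,\omega(\mathcal K_T)\}.$$
This part needs (1) only for pairs with $\|x-y\|\ge3/2$.

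(b) With square-root noise, there is a schedule whose expected excess risk, for every distribution of linear losses, is
$$\lesssim\alpha^{-1}(\log n)^4\big(n^{-1/2}+\sigma\,\omega(\mathcal K_T)\big).$$

Every algorithm has worst-case risk $\gtrsim n^{-1/2}$, by the standard two-point argument with gradients $\pm e$. For fixed $\alpha$, the best worst-case risk of private projected SGD on linear losses is therefore
$$\widetilde\Theta\left(\frac1{\sqrt n}+\min\Big\{1,\ \frac{\omega(T\mathcal K\cap\mathcal K^\circ)}{n\epsilon}\Big\}\right). \tag{4}$$

**Interpretation.** Compared with (3), projecting at every step replaces $\mathcal K$ by $T\mathcal K\cap\mathcal K^\circ$. This body grows from $\mathcal K$ to $\mathcal K^\circ$ as the data are split into more batches. Shrinking $\mathcal K$ improves the lazy rate, but it enlarges $\mathcal K^\circ$. The Euclidean ball is the only set with $\mathcal K=\mathcal K^\circ$.

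The schedule in part (b) uses decreasing steps and restarts. The next theorem shows that a constant step loses more, even on the ball.

**Theorem 4.2 (Constant step size).** Let $\mathcal K$ be the $\ell_q$ unit ball with $1\le q\le2$. Assume $D\ge C_0\log n$ for a large absolute constant $C_0$, and put
$$A_q=\min\Big\{1,\ \ \sigma D^{1-1/q},\ \ \sigma\sqrt{D/T},\ \ \big(\sigma D^{1/q}/T\big)^{q/(q+1)}\Big\}.$$

(a) For any noise with $\sigma_t\ge\sigma$ and any $\eta>0$, some linear loss gives the constant step algorithm expected excess risk $\gtrsim A_q$.

(b) Let $\beta\le1$. With independent or square-root noise and a suitable $\eta$, its expected excess risk on all convex $\beta$-smooth losses is $\widetilde O(A_q+n^{-1/2}+D^{-1}+\beta/T)$.

Thus the rate is $\widetilde\Theta(n^{-1/2}+A_q)$ when $D\ge\sqrt n$ and $\beta B\le\sqrt n$. The last entry of $A_q$ is $(zD^{1/q}/n)^{q/(q+1)}$. It is the only entry that requires correlation.

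**Remark 4.3 (Other sampling schemes).** All records are identical in both lower bounds. They therefore hold for every batch sampling rule and any number of epochs, with $\sigma$ replaced by $\min_t\sigma_t$.

### 4.3 Proof Sketch of Theorem 4.1

Complete proofs are in Appendices A–C.

*Step 1: Split the noise.* The polar of $\mathcal K_T$ is the convex hull of $\mathcal K^\circ\cup T\mathcal K$. A noise sum therefore splits into a part that is small in $\|\cdot\|_*$ and a part that fits inside a multiple of $\mathcal K$.

*Step 2: Move the set.* The first part is a small gradient error. After shifting by the second part, the algorithm projects onto translates of $\mathcal K$. A slightly shrunken comparator lies in all of them, so the usual potential argument applies.

*Step 3: Remove the shrinkage.* Halving the step halves the shrinkage required. Strong convexity lets the iterates keep up with this decrease.

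*Step 4: Bound the progress of any schedule.* Run the algorithm on two opposite losses with the same noise. To succeed, the runs must move apart. Short steps separate them too slowly. In a long step the noise does not fit inside $\mathcal K$, and projection onto the curved boundary pulls the runs back together.

## 5 Applications

### 5.1 Rates for Standard Constraint Sets

The table lists the privacy terms divided by $\sigma$, up to logarithms and constants depending on $q$ or $a$.

| Constraint set | Stepwise projection | Lazy rate |
|---|---|---|
| Euclidean ball | $\sqrt D/T$ | $\sqrt D/T$ |
| $\ell_q$ ball, $1<q<2$ | $\min\{D^{1-1/q},\,D^{1/q}/T\}$ | $D^{1-1/q}/T$ |
| Ellipsoid with semi-axes $i^{-a}$, $a>\frac12$, $D\ge T^{1/(2a)}$ | $T^{-1/2+1/(4a)}$ | $1/T$ |

For the $\ell_q$ ball, $\mathcal K_T$ contains the cube of half-side $\min\{D^{-1/q},D^{1/q-1}/T\}$. The width of this cube matches the upper bound $\min\{\omega(\mathcal K),\omega(\mathcal K^\circ)/T\}$ up to a logarithm. For an ellipsoid with semi-axes $a_i$, the body $\mathcal K_T$ is within a factor $\sqrt2$ of the ellipsoid with semi-axes $\min\{a_i,1/(Ta_i)\}$. Summing their squares gives the last row.

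The DP-$\lambda$CGD mechanism uses $\xi_t=s(Z_t-\lambda Z_{t-1})$ with $Z_0=0$ and $0\le\lambda<1$.

**Corollary 5.1 (Correlation can hurt).** Take linear losses on the $\ell_1$ ball, with $T\le D$. Independent noise achieves risk $\lesssim n^{-1/2}+\sigma\sqrt{\log D}$. For every schedule, every private noise has worst-case risk $\gtrsim\min\{1,\sigma\}$, and private DP-$\lambda$CGD has worst-case risk
$$\gtrsim\min\Big\{1,\ \sigma\sqrt{\min\{T,(1-\lambda)^{-1}\}}\Big\}.$$

*Proof.* The upper bound is Lemma A.3 with $N_t=0$ and $\eta=\sqrt{B/T}$.

If $x,y\in\mathcal K$ and $\|x-y\|\ge3/2$, then $\langle x,y\rangle\le-1/8$. Hence
$$\|\tfrac{x+y}2\|_1\le1-\sum_{x_iy_i<0}\min\{|x_i|,|y_i|\}\le1+\langle x,y\rangle\le\tfrac78 .$$
So Theorem 4.1(a) applies with $\alpha=1/32$. Since $\mathcal K_T\supseteq[-1/D,1/D]^D$, we have $\omega(\mathcal K_T)\gtrsim1$.

Inverting the DP-$\lambda$CGD filter gives a Gaussian mechanism with sensitivity $B^{-1}(\sum_{k<T}\lambda^{2k})^{1/2}$. Privacy therefore forces $\sigma_t\ge s\ge\sigma(\sum_{k<T}\lambda^{2k})^{1/2}$. Apply Remark 4.3. ∎

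### 5.2 Two-layer KANs with an Active Projection

We return to the setting of [1]. The network has fixed outer coefficients $c_{jk}$, a spline basis $b_1,\dots,b_p$ and an activation $\phi$:
$$f_W(x)=\frac1{\sqrt m}\sum_{j,k}c_{jk}\,b_k\Big(\phi\Big(\frac1{\sqrt d}\sum_{i,l}w_{ijl}\,b_l(x_i)\Big)\Big).$$
It has $D=mdp$ trainable parameters. Let $\mathcal L_S$ be its empirical logistic risk on the records $(x_i,y_i)$.

Training starts at $W_0$, uses a constant step $\eta$, and projects onto the Euclidean ball of radius $R$ about $W_0$. Each step draws a fresh uniform batch of size $B$ and clips gradients at $C_{\rm clip}$. The horizon $T$ is now arbitrary.

**Assumption 5.2.** The initialization is fixed. For all $W$ and $i$,
$$\|\nabla f_W(x_i)\|\le G,\qquad\|\nabla^2f_W(x_i)\|\le H,\qquad|f_{W_0}(x_i)|\le F_0,$$
where $G\ge1$. Some unit vector $\mathbf u$ and some $\gamma\in(0,1]$ satisfy $y_i\langle\nabla f_{W_0}(x_i),\mathbf u\rangle\ge\gamma$ for all $i$.

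The last condition is the separability assumption of [1]. For smooth bounded $\phi$ and $b_k$, the others hold with high probability under Gaussian initialization, with $G=O(1)$, $H=\widetilde O(m^{-1/2})$ and $F_0=\widetilde O(1)$ [1, Appendices B and C].

Let $\delta\in(0,1)$ be a failure probability, and put
$$\rho=\min\{1,C_{\rm clip}/G\},\quad \eta_{\rm eff}=\rho\eta,\quad \iota=\log(2nT^2/\delta),\quad J=\lceil\log_2R\rceil .$$

**Theorem 5.3.** Suppose Assumption 5.2 holds and
$$\eta_{\rm eff}G^2\le1,\qquad R\ge\tfrac2\gamma\big(F_0+3+\log\tfrac T\rho\big),\qquad 2HR^2\le1,\qquad D\ge132\,G^2R^2J\iota .$$

(a) Let $\tau\le T$ be a positive integer. Suppose every sum of at most $\tau$ consecutive terms $\eta\xi_t$ is a centered isotropic Gaussian with coordinate variance at most $R^2/(16D)$. Then, with probability at least $1-3\delta$,
$$\frac1T\sum_{t=0}^{T-1}\mathcal L_S(W_t)\lesssim\frac{R^2\iota}{\eta_{\rm eff}\,\tau}.$$

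(b) For DP-$\lambda$CGD with $\eta^2s^2D\le R^2/64$ and $c_{\rm eff}=s/\rho$, with probability at least $1-3\delta$,
$$\frac1T\sum_{t=0}^{T-1}\mathcal L_S(W_t)\lesssim\iota\Big[\frac{R^2}{\eta_{\rm eff}T}+(1-\lambda)^2\eta_{\rm eff}\,c_{\rm eff}^2\,D\Big].$$

(c) In the setting of (b), let $B=n$ and $T\ge130JR^2/((1-\lambda)^2\eta^2s^2D)$. With probability at least $1-2\delta$,
$$\frac1T\sum_{t=0}^{T-1}\mathcal L_S(W_t)\ge c_G\min\Big\{\mathcal L_S(W_0),\ \frac{(1-\lambda)^2\eta s^2D}{JR^2}\Big\},$$
where $c_G>0$ depends only on $G$.

**Comparison with [1].** Take $R=\widetilde\Theta(1/\gamma)$, as in [1]. Part (b) then applies when
$$\widetilde\Omega(\gamma^{-4})\le m\le\widetilde O\big((\eta_{\rm eff}^2c_{\rm eff}^2\gamma^2d)^{-1}\big).$$
The upper limit exceeds that of [1, Theorem 4.1] by the factor $\max\{1,T((1-\lambda)^2+\lambda^2\eta_{\rm eff})\}$. The separate restriction on $T$ disappears. So do both sampling terms, the linear noise term and the $\lambda^2\eta_{\rm eff}$ part of the quadratic term. For $\rho=1$, part (c) shows that the remaining noise term is sharp up to a factor $\widetilde O(\gamma^{-2})$, until it reaches the initial loss.

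## 6 Discussion and Limitations

**On choosing a mechanism.** Correlated mechanisms are usually tuned to minimize the error of prefix sums, which raises the variance of individual perturbations. Our lower bounds depend only on that variance. On sparsity or smoothness constraints, this tuning can therefore be counterproductive. For linear losses, accumulating before projecting removes the loss at no cost in privacy.

**Limitations.** The lower bounds concern convex combinations of iterates under schedules fixed in advance. They do not cover momentum or data-dependent step sizes. The upper bound in Theorem 4.1 is for linear losses, and (4) is not claimed for flat sets such as boxes. Our privacy calibration uses one pass without amplification by sampling. For KANs, the dependence on $\gamma$ between parts (b) and (c) of Theorem 5.3 remains open.

## 7 Conclusion

Projection imposes a cost that no choice of noise correlation removes. For linear losses on strongly convex symmetric sets, it replaces the Gaussian width of $\mathcal K$ by that of $T\mathcal K\cap\mathcal K^\circ$. On the Euclidean ball, decreasing steps recover the lazy rate, while a constant step gives the exponent $2/3$. The moving set argument behind these results also gives KAN guarantees that remain valid after the iterates reach the boundary.

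# Appendix

## A Useful Lemmas

Let $\nu_t=Y_t-\eta_t(v_t+\xi_t)-W_t$ be the vector removed by the projection. It satisfies
$$\langle\nu_t,x-W_t\rangle\le0\qquad\text{for all }x\in\mathcal K. \tag{5}$$
For symmetric $\mathcal K$, this gives $\langle\nu_t,W_t\rangle=\|\nu_t\|_*$. Put $L=1+\sqrt{2\pi\log n}$.

**Lemma A.1.** Let $|\cdot|$ be a seminorm and $\mu=\mathbb E|Z|$. Then $\mathbb P(|Z|>L\mu)\le n^{-2}$ and $\mathbb P(|Z|\ge\mu/16)\ge3/4$.

*Proof.* Let $b$ be the Lipschitz constant of the seminorm. Some $x$ with $\|x\|=b$ satisfies $|Z|\ge|\langle x,Z\rangle|$, so $b\le\sqrt{\pi/2}\,\mu$. Gaussian concentration gives the first claim.

If $b\le\mu/4$, then $\operatorname{Var}|Z|\le b^2$ and Chebyshev's inequality give $\mathbb P(|Z|<\mu/2)\le1/4$. Otherwise, $\mathbb P(|Z|<\mu/16)\le\mathbb P(|\langle x,Z\rangle|<b/4)<1/4$. ∎

The next two lemmas concern constant steps from any $W_0\in\mathcal K$. Fix a realization of the noise and a decomposition
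$$\xi_t=\zeta_t+(N_t-N_{t-1})/\eta,\qquad N_0=0.$$
Put $U_t=W_t+N_t$. Let $u$ be a point such that $u-N_t\in\mathcal K$ for all $t$.

**Lemma A.2 (Moving set inequality).** For any closed convex $\mathcal K$ and any vectors $v_t$,
$$2\eta\langle v_t+\zeta_t,U_t-u\rangle\le\|U_{t-1}-u\|^2-\|U_t-u\|^2-\|U_t-U_{t-1}\|^2 .$$

*Proof.* We have $\nu_t=U_{t-1}-U_t-\eta(v_t+\zeta_t)$. Taking $x=u-N_t$ in (5) gives
$$\eta\langle v_t+\zeta_t,U_t-u\rangle\le\langle U_{t-1}-U_t,U_t-u\rangle .$$
Twice the right side equals the stated combination of squares. ∎

**Lemma A.3.** If $4\beta\eta\le1$, then, in expectation over the data,
$$\frac1T\sum_{t=1}^T\mathbb E\big[\mathcal L(W_t)-\mathcal L(u-N_t)\big]\le\frac{\|W_0-u\|^2}{2\eta T}+\frac\eta B+\frac1T\sum_{t=1}^T\big(2\|\zeta_t\|_*+\beta\|N_t-N_{t-1}\|^2\big).$$
For independent noise of variance $\sigma^2$, we may instead take $N_t=0$, average over the noise too, and replace the last average by $\eta\sigma^2D$.

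*Proof.* Since $W_t-(u-N_t)=U_t-u$, smoothness and convexity give
$$\mathcal L(W_t)-\mathcal L(u-N_t)\le\langle\nabla\mathcal L(W_{t-1}),U_t-u\rangle+\beta\|U_t-U_{t-1}\|^2+\beta\|N_t-N_{t-1}\|^2 .$$
Write $\nabla\mathcal L(W_{t-1})=(v_t+\zeta_t)-\zeta_t-e_t$. The sampling error $e_t$ is conditionally centered, and $\mathbb E\|e_t\|^2\le1/B$.

Lemma A.2 bounds the contribution of $v_t+\zeta_t$. That of $-\zeta_t$ is at most $2\|\zeta_t\|_*$, because $U_t-u\in2\mathcal K$. Finally,
$$-\mathbb E\langle e_t,U_t-u\rangle=-\mathbb E\langle e_t,U_t-U_{t-1}\rangle\le\frac\eta B+\frac{\mathbb E\|U_t-U_{t-1}\|^2}{4\eta}.$$
The total coefficient of $\|U_t-U_{t-1}\|^2$ is $\beta-1/(4\eta)\le0$. Summing over $t$ proves the first claim. For independent noise, include $\xi_t$ in $e_t$. ∎

## B Proof of Theorem 4.1

### B.1 Lower bound

Let
$$a=\sigma\,\omega(\mathcal K_T)/16,\qquad g=\min\{1,\alpha a/32\}.$$
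Run (2) with the same noise on the two losses $W\mapsto\mp g\langle e,W\rangle$, and mark the runs by $\pm$. If their outputs are $\widehat W^\pm$, their excess risks sum to
$$g\big(2-\langle e,\widehat W^+-\widehat W^-\rangle\big). \tag{6}$$
Put $d_t=\|W_t^+-W_t^-\|\le2$ and $M_t=\max_{k\le t}\mathbb E\,d_k$. We show that $M_T\le15/8$.

*Contraction.* Subtracting the two updates gives
$$W_t^+-W_t^-=Y_t^+-Y_t^-+2\eta_tge-\nu_t^++\nu_t^- .$$
Take the inner product with $W_t^+-W_t^-$. By (5), each of the two terms involving $\nu_t^\pm$ is nonpositive. If $d_t\ge3/2$, then (1) gives the stronger estimate
$$\langle\nu_t^+,W_t^+-W_t^-\rangle=2\|\nu_t^+\|_*-2\Big\langle\nu_t^+,\frac{W_t^++W_t^-}2\Big\rangle\ge2\alpha d_t^2\|\nu_t^+\|_* .$$
Therefore
$$d_t\le\|Y_t^+-Y_t^-\|+2\eta_tg-3\alpha\|\nu_t^+\|_*\mathbf 1\{d_t\ge3/2\}. \tag{7}$$

*Size of the removed vector.* By the definition of $\mathcal K_T$, we have $\|x\|_T\le\min\{\|x\|_*,\|x\|_{\mathcal K}/T\}$. Also $Y_t^+-W_t^+\in2\mathcal K$ and $\|e\|_*=1$. Hence
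$$\|\nu_t^+\|_*\ge\|\nu_t^+\|_T\ge\eta_t\big(\|\xi_t\|_T-g\big)-2/T. \tag{8}$$

*Progress in one step.* Suppose $\mathbb E\,d_t\ge7/4$. Then $\mathbb P(d_t\ge3/2)\ge1/2$. Lemma A.1 gives $\mathbb P(\|\xi_t\|_T\ge a)\ge3/4$. Whatever their dependence, both events occur together with probability at least $1/4$.

Convexity gives $\mathbb E\|Y_t^+-Y_t^-\|\le M_{t-1}$. Since $g\le a/2$, (7) and (8) yield
$$\mathbb E\,d_t\le M_{t-1}+2\eta_tg-\frac{3\alpha}4\Big(\frac{\eta_ta}2-\frac2T\Big)_+ .$$
If $\eta_ta\ge8/T$, the subtracted term is at least $3\alpha\eta_ta/16\ge2\eta_tg$. Otherwise $2\eta_tg\le\alpha/(2T)\le1/(8T)$.

In every case, $M_t\le\max\{7/4,\ M_{t-1}+1/(8T)\}$. Since $M_0=0$, we get $M_T\le15/8$. By convexity, $\mathbb E\|\widehat W^+-\widehat W^-\|\le15/8$. Equation (6) shows that one of the two losses has expected excess risk at least $g/16$. ∎

### B.2 Upper bound

Put
$$\chi=L\bar\sigma\,\omega(\mathcal K_T),\qquad\Delta=2\chi+n^{-1/2},\qquad P=\lceil\log_2n\rceil .$$
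By Lemma A.1, with probability at least $1-1/n$ we have $\|S_t\|_T\le\chi$ for all $t$. The complementary event adds at most $2/n$ to the risk. Fix a noise realization in this event.

If $T<P$, then $\mathcal K\subseteq T\mathcal K_T$ gives $\|\xi_t\|_*\le2P\chi$. Apply Lemma A.3 with $N_t=0$, $u=W^*$ and $\eta=\sqrt{B/T}$. The averaged iterate has risk $O(P\Delta)$, as required. From now on assume $T\ge P$.

*Splitting the noise.* We have $\mathcal K_T^\circ=\operatorname{conv}(\mathcal K^\circ\cup T\mathcal K)$. We can therefore write $S_t=S_t'+S_t''$ with
$$\|S_t'\|_*\le\chi,\qquad\|S_t''\|_{\mathcal K}\le T\chi,\qquad S_0'=S_0''=0.$$
This decomposition is used only in the analysis.

*The schedule.* Run $P$ phases, each of $\lfloor T/P\rfloor\ge T/(2P)$ steps. Phase $k$ starts at $X_{k-1}$, uses the step $\eta=2^{-k}/(\Delta T)$, and returns the average $X_k$ of its iterates. Start from $X_0=0$ and output $X_P$.

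*One phase.* Let $\Omega=\|\nabla\mathcal L\|_*\le1$, so that $\mathcal L(W^*)=-\Omega$. If phase $k$ begins after time $t_0$, take
$$N_t=\eta(S_t''-S_{t_0}''),\qquad\zeta_t=S_t'-S_{t-1}'.$$
Then $\|N_t\|_{\mathcal K}\le2^{-k}$, $\|\zeta_t\|_*\le\Delta$ and $\eta/B\le\Delta$.

Let $x\in\mathcal K$ be determined before the phase, and put $u=(1-2^{-k})x$. Then $u-N_t\in\mathcal K$ and $\mathcal L(u-N_t)\le\mathcal L(x)+2^{1-k}\Omega$. Also $\|X_{k-1}-u\|^2\le2\|X_{k-1}-x\|^2+2\cdot4^{-k}$. Conditionally on the earlier phases, Lemma A.3 gives
$$\mathbb E\,\mathcal L(X_k)\le\mathcal L(x)+2^{k+1}P\Delta\|X_{k-1}-x\|^2+2^{1-k}\Omega+4P\Delta. \tag{9}$$

*Combining the phases.* For $y\in\mathcal K$, linearity and (1) give
$$\mathcal L(y)-\mathcal L(W^*)=2\Omega+2\mathcal L\big(\tfrac{y+W^*}2\big)\ge2\alpha\Omega\|y-W^*\|^2 .$$
If $\Omega\le4P\Delta/\alpha$, every point has excess risk at most $8P\Delta/\alpha$, and we are done. Otherwise, let $r_k$ be the expected excess risk of $X_k$, so $r_0=\Omega$. Taking $x=X_{k-1}$ and $x=W^*$ in (9) yields
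$$r_k\le\min\Big\{1,\frac{2^kP\Delta}{\alpha\Omega}\Big\}\,r_{k-1}+2^{1-k}\Omega+4P\Delta .$$

Let $k_*=\lfloor\log_2(\alpha\Omega/(4P\Delta))\rfloor$. It lies in $[0,P]$, because $\Delta\ge n^{-1/2}$. For $k\le k_*$ the coefficient of $r_{k-1}$ is at most $1/4$, and induction gives $r_k\le2^{2-k}\Omega+6P\Delta$. Summing the remaining increments gives
$$r_P\le6\cdot2^{-k_*}\Omega+6P\Delta+4P^2\Delta\le\frac{48P\Delta}\alpha+10P^2\Delta .$$
Substituting the values of $P$ and $\Delta$ completes the proof. ∎

## C Proof of Theorem 4.2

### C.1 Lower bound

Use the two runs of Appendix B.1, with $e$ the first coordinate vector and a slope $g\in(0,1]$ to be chosen. Put $E_t=2-W_{t,1}^++W_{t,1}^-\ge0$. The two excess risks at time $t$ sum to $gE_t$.

*Case 1: $\eta T\le1/A_q$.* Take $g=A_q/2$. Projection is nonexpansive, so $\|W_t^+-W_t^-\|\le2\eta gT\le1$. Hence $E_t\ge1$, which proves the claim.

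*Case 2: $\eta T>1/A_q$.* Put
$$r=\tfrac18\min\{1,\eta\sigma D^{1/q}\},\qquad h=r^q/2,\qquad g=\min\big\{1,\ \sigma D^{1-1/q}r^{1-q}/32\big\}.$$
Write $x_\perp$ for coordinates $2,\dots,D$ of $x$. Gaussian concentration gives $\mathbb P(\|\xi_{t,\perp}\|_1<\sigma D/2)\le e^{-cD}$ for an absolute $c>0$. Thus, with probability at least $1/2$, we have $\|\xi_{t,\perp}\|_1\ge\sigma D/2$ for all $t$. Fix such a realization.

A normal vector to the $\ell_q$ ball at $W$ has coordinates $\theta\operatorname{sgn}(W_i)|W_i|^{q-1}$ for some $\theta\ge0$. When $q=1$ and $W_i=0$, the coordinate may instead be any number in $[-\theta,\theta]$.

The noise cancels in the difference of the runs:
$$E_t=E_{t-1}-2\eta g+\nu_{t,1}^+-\nu_{t,1}^- .$$
If $E_t<1$, then $W_{t,1}^+>0>W_{t,1}^-$, so $\nu_{t,1}^+\ge0\ge\nu_{t,1}^-$. Therefore
$$E_t<1\quad\Longrightarrow\quad E_{t-1}\le E_t+2\eta g. \tag{10}$$

Now suppose $E_{t-1},E_t\le h$. At both times $W_1^+\ge1-h\ge1/2$, and so $\|W_\perp^+\|_q^q\le1-(1-h)^q\le r^q$. Apply Hölder's inequality to the update and to the formula for the normal vector:
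$$\frac{\eta\sigma D}4\le\frac{\eta\sigma D}2-2D^{1-1/q}r\le\|\nu_{t,\perp}^+\|_1\le\theta D^{1/q}r^{q-1}.$$
It follows that $\nu_{t,1}^+\ge\theta/2\ge4\eta g$. Hence
$$E_{t-1},E_t\le h\quad\Longrightarrow\quad E_t\ge E_{t-1}+2\eta g. \tag{11}$$

We claim that two consecutive values of $E_t$ cannot both be at most $h/2$. If they were, (11) would give $2\eta g\le h/2$. Then $E_k\le h/2$ would imply $E_{k-1}\le h$ by (10), and thus $E_{k-1}\le E_k\le h/2$ by (11). Descending to time zero contradicts $E_0=2$.

Since $T\ge2$, we obtain $\frac1T\sum_{t=1}^TE_t\ge h/6$. One of the two losses therefore has expected excess risk at least
$$\frac{gh}{24}\gtrsim\min\big\{1,\ \sigma D^{1-1/q},\ \eta\sigma^2D,\ (\eta\sigma D^{1/q})^q\big\}.$$
Because $\eta>1/(A_qT)$, each entry is at least $A_q$. ∎

### C.2 Upper bound

Let $\eta_0=\min\{1/(4\beta),\sqrt{B/T}\}$. With independent noise and $\eta\le\eta_0$, use Lemma A.3 with $N_t=0$ and $u=W^*$. Its two versions bound the risk by
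$$\frac1{2\eta T}+\frac\eta B+\min\{2\sigma\,\omega(\mathcal K),\ \eta\sigma^2D\}.$$
Here $\omega(\mathcal K)\le D^{1-1/q}\sqrt{2\log(2D)}$. The choices $\eta=\eta_0$ and $\eta=\min\{\eta_0,1/(\sigma\sqrt{DT})\}$ give the second and third entries of $A_q$. The first entry is trivial.

For the fourth entry, use square-root noise with $N_t=\eta S_t$ and $\zeta_t=0$. Put
$$\chi=L\bar\sigma D^{1/q},\qquad r=\eta\chi,\qquad h=3r^q+1/D.$$
Assume first that $h\le1$. Let $u=(1-h)W^*$ and $j_i=\operatorname{sgn}(u_i)|u_i|^{q-1}$. Hölder's inequality gives $\|j\|\le D^{1/q-1/2}$. By Lemma A.1, the event
$$\mathcal G=\big\{\|N_t\|_q\le r\ \text{ and }\ |\langle j,N_t\rangle|\le r/\sqrt D\ \text{ for all }t\big\}$$
has probability at least $1-2/n$.

For real $x,y$, we have $|x+y|^q\le|x|^q+q\operatorname{sgn}(x)|x|^{q-1}y+2|y|^q$. Indeed, the derivative of $|x|^q$ is $(q-1)$-Hölder with constant at most $2q$. On $\mathcal G$, it follows that
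$$\|u-N_t\|_q^q\le1-h+2r/\sqrt D+2r^q\le1,$$
where we used $2r/\sqrt D\le r^q+1/D$. So Lemma A.3 applies. Moreover $\|N_t\|\le r$, and
$$\mathcal L(u-N_t)\le\mathcal L(W^*)+h-\langle\nabla\mathcal L(u),N_t\rangle+r^2/2 .$$
The linear term integrates to zero over $\mathcal G$, since this event is invariant under $\xi\mapsto-\xi$. The expected excess risk is therefore
$$\lesssim\frac1{\eta T}+\frac\eta B+(\eta\chi)^q+\frac1D+\frac1n .$$
This bound also holds when $h>1$, because the risk is at most $2$. Taking $\eta=\min\{\eta_0,(T\chi^q)^{-1/(q+1)}\}$ completes the proof. ∎

## D Proof of Theorem 5.3

Write $\ell_i(W)=\ell(y_if_W(x_i))$, where $\ell$ is the logistic loss. We use $|\ell'|\le\min\{1,\ell\}$ and $\ell(x)\le e^{-x}$.

**Part (a).** Split the horizon into at most $2T/\tau$ blocks of length at most $\tau$. Within each block, let $N_t$ be the running sum of the terms $\eta\xi_t$. By Gaussian tail bounds and the condition on $D$, with probability at least $1-2\delta$,
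$$\|N_t\|\le R/2,\qquad|\langle\nabla f_{W_0}(x_i),N_t\rangle|\le1\qquad\text{for all }t,i.$$

Let $u=W_0+(R/2)\mathbf u$. Then $X_t=u-N_t$ lies in the ball. For any $W$ in the ball, two applications of Taylor's theorem give
$$y_i\big(f_W(x_i)+\langle\nabla f_W(x_i),X_t-W\rangle\big)\ge\frac{\gamma R}2-F_0-1-\frac52HR^2\ge\log\frac T\rho .$$
Convexity of $\ell$ then gives $\langle\nabla\ell_i(W),W-X_t\rangle\ge\ell_i(W)-\rho/T$.

Following [1], freeze the clipping factors $\pi_i\in[\rho,1]$ and put
$$Q_t=\frac1B\sum_{i\in\mathcal B_t}\pi_i\,\ell_i(W_{t-1}),$$
where $\mathcal B_t$ is the batch. Then $\langle v_t,U_{t-1}-u\rangle\ge Q_t-\rho/T$. Also $\|v_t\|\le\min\{\rho G,GQ_t\}$, so $\eta\|v_t\|^2\le Q_t$.

Lemma A.2 with $\zeta_t=0$ and Young's inequality give
$$2\eta\langle v_t,U_{t-1}-u\rangle\le\|U_{t-1}-u\|^2-\|U_t-u\|^2+\eta^2\|v_t\|^2 .$$
Hence $\eta Q_t\le\|U_{t-1}-u\|^2-\|U_t-u\|^2+2\eta\rho/T$.

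The projection ensures that every block starts within distance $2R$ of $u$. Let $\widehat Q_t\le Q_t/\rho$ be the unweighted batch loss. Summing over all blocks gives
$$\sum_{t=1}^T\widehat Q_t\le\frac{8TR^2}{\eta_{\rm eff}\,\tau}+2 .$$

Finally, $0\le\widehat Q_t\le1+F_0+GR\le2GR$. Given the noise and the earlier batches, its mean is $\mathcal L_S(W_{t-1})$. Since $e^{-x}\le1-x/2$ on $[0,1]$, the process
$$\exp\Big(\frac1{2GR}\sum_{k\le t}\big(\tfrac12\mathcal L_S(W_{k-1})-\widehat Q_k\big)\Big)$$
is a supermartingale. With probability at least $1-\delta$, we therefore have $\sum_t\mathcal L_S(W_{t-1})\le2\sum_t\widehat Q_t+4GR\log(1/\delta)$. The claim follows because $GR\le R^2/\eta_{\rm eff}$.

**Part (b).** A sum of $k$ consecutive perturbations has coordinate variance between $s^2(1-\lambda)^2k$ and $s^2(2+(1-\lambda)^2k)$. Put
$$\tau_\lambda=\frac{R^2}{(1-\lambda)^2\eta^2s^2D}\ge64 .$$
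Apply part (a) with $\tau=\min\{T,\lfloor\tau_\lambda/32\rfloor\}$.

**Part (c).** Let $\tau'=\lceil64\tau_\lambda\rceil\le65\tau_\lambda$. Sums of $\tau'$ consecutive terms $\eta\xi_t$ have coordinate variance at least $64R^2/D$. Sums of at most $J\tau'$ such terms have coordinate variance at most $66JR^2/D$. So, with probability at least $1-2\delta$, the following both hold:

1. Every sum of the first kind has norm at least $4R$.
2. Every sum of the second kind has inner product at most $1$ in absolute value with every $\nabla f_{W_0}(x_i)$.

Put $V_t=W_t-W_0$. The projection gives $V_t=\theta_t(V_{t-1}-\eta v_t-\eta\xi_t)$ with $\theta_t\in(0,1]$, and $\|\nu_t\|\le R(\theta_t^{-1}-1)$.

Fix $t\ge J\tau'$, let $t_0=t-J\tau'$, and suppose that $\eta\sum_{t_0<k\le t}\|v_k\|\le1$. Divide $(t_0,t]$ into $J$ windows of length $\tau'$. Summing the updates over one window and using property 1 gives
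$$4R\le2R+1+R\sum_k(\theta_k^{-1}-1).$$
Hence $\prod_k\theta_k\le1/2$ on each window.

Let $\Theta_k=\theta_k\cdots\theta_t$. Then $\Theta_{t_0+1}\le2^{-J}\le1/R$, and
$$V_t=\Theta_{t_0+1}V_{t_0}-\eta\sum_{k=t_0+1}^t\Theta_kv_k-\eta\sum_{k=t_0+1}^t\Theta_k\xi_k .$$
Each of the first two terms has norm at most one. The weights $\Theta_k$ are nondecreasing and at most one. By summation by parts, the last sum is a nonnegative combination of suffix sums with total weight at most one.

Property 2 and Taylor's theorem now give $|f_{W_t}(x_i)-f_{W_0}(x_i)|\le2G+2$. Since $|\ell'|\le\ell$, this implies $\mathcal L_S(W_t)\ge e^{-2G-2}\mathcal L_S(W_0)$.

For full batches, $\|v_k\|\le G\mathcal L_S(W_{k-1})$. So, whether or not our supposition holds,
$$1\le\eta G\sum_{k=t-J\tau'}^{t-1}\mathcal L_S(W_k)+e^{2G+2}\,\frac{\mathcal L_S(W_t)}{\mathcal L_S(W_0)} .$$
There are at least $T/2$ times $t$ with $J\tau'\le t<T$. Summing over them gives
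$$\frac T2\le\Big(\eta GJ\tau'+\frac{e^{2G+2}}{\mathcal L_S(W_0)}\Big)\sum_{t=0}^{T-1}\mathcal L_S(W_t).$$
Substituting $\tau'\le65\tau_\lambda$ completes the proof. ∎
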